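# Contracts with Private Cost and Few Actions: Lower Bounds and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Dütting and Talgam-Cohen introduced a principal-agent model with hidden action and a private cost per unit-of-effort. They solved it in two cases: a constant number $n$ of actions, in time $|C|^{O(n)}\cdot\mathrm{poly}$ for a finite type set $C$, and uniformly distributed costs whose highest type is unprofitable. We show how far these two results can be improved for deterministic contracts.

Exact optimization is NP-hard, and W[1]-hard in $n$. This holds with three non-null outcomes, monotone likelihood ratios, diminishing marginal returns, and a regular prior whose density is arbitrarily close to uniform.

For discrete types, a $(1-\varepsilon)$ fraction of the optimal revenue can be obtained in time $(n/\varepsilon)^{O(n)}\cdot\mathrm{poly}$. Neither the exponent of $1/\varepsilon$ here nor the exponent of $|C|$ above can be made $o(n)$, unless $k$-Clique on $N$ vertices is solvable in time $f(k)N^{o(k)}$.

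Finally, in the standard model where the null action is not monitored, three outcomes already rule out an FPTAS unless P = NP. Two outcomes were known to be tractable and four to be hard.

## 1 Introduction

A principal who delegates a task often knows neither how hard the agent will work nor what that work costs him. The first difficulty belongs to contract theory and the second to mechanism design. Alon, Dütting and Talgam-Cohen [2] combine them in a model where the agent's only private information is one number, his cost per unit-of-effort.

They give two positive results. For a constant number of actions, an optimal contract can be found in polynomial time by enumerating monotone allocation rules [2, Theorem 4.1]. With multi-dimensional types the same problem is APX-hard [11]. For uniform costs, provided the highest type is unprofitable, Myerson's virtual welfare maximizer is optimal [2, Theorem 4.8].

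**Few actions, many types.** An agent may have ten effort levels and a million possible costs. Enumeration is then polynomial only in name. Must the number of actions appear in the exponent? Existing hardness results do not say, because their instances have about as many actions as types, or more. On such instances enumeration takes only $2^{O(n)}$ linear programs.

**Uniform vs. nearly uniform.** The authors of [2] close by asking whether Myerson's approach extends to regular priors, possibly under diminishing marginal returns. It fails for general regular priors [5]. This leaves open well-behaved actions together with a prior that is nearly uniform.

We answer both questions. Table 1 compares our results with earlier ones.

| Setting | Earlier work | This paper |
|---|---|---|
| Exact, discrete types | Polynomial for constant $n$ [2] | W[1]-hard; encodes $k$-Clique with $O(k)$ actions |
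| Multiplicative approximation, discrete types | Every constant factor is NP-hard for unbounded $n$ [5] | $1-\varepsilon$ in time $(n/\varepsilon)^{O(n)}\mathrm{poly}$ |
| Exact, continuous types, unprofitable highest type | Solved for the uniform prior [2] | NP-hard and W[1]-hard arbitrarily near it |
| Few outcomes, null action not monitored | Two are tractable, four are hard [6] | No FPTAS with three, unless P = NP |

*Table 1: Our results in relation to the literature.*

### 1.1 Our Results

Throughout, contracts are deterministic and $|I|$ is the length of the input.

**Theorem** (Hardness next to the uniform prior; see Theorem 3.1). *$k$-SUM reduces to optimal contract design with $k+2$ non-null actions and three non-null outcomes. The instances have monotone likelihood ratios, diminishing marginal returns and an unprofitable highest type. The prior can be taken either discrete, or regular with a density arbitrarily close to uniform.*

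A single incentive constraint causes the hardness. A bonus that motivates the top action also pays an agent who shirks. The principal cannot avoid this rent, so she uses it to buy additional effort at lower levels. Dividing it among those levels is a subset-sum problem.

This theorem concerns exact optimization. Allowing a small loss separates the number of actions from the number of types.

**Theorem** (Approximation scheme; see Theorem 5.1). *For discrete types, a contract with a $(1-\varepsilon)$ fraction of the optimal revenue can be computed in time $(n/\varepsilon)^{O(n)}\mathrm{poly}(|I|)$.*

No bounds on rewards, costs or probabilities are assumed. The profit from each action may therefore lie at any of about $|I|$ orders of magnitude, and trying all combinations would again cost $|I|^{\Theta(n)}$. Our algorithm guesses only products of profits and probabilities, and recovers the orders of magnitude by a monotone iteration.

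**Theorem** (The exponents; see Theorem 4.2). *For even $k$, $k$-Clique reduces to approximating the optimal contract to inverse-polynomial accuracy, with $12k-4$ non-null actions, polynomially many outcomes and a regular discrete prior.*

So a sublinear exponent, for either the exact algorithm or the scheme, would give a sublinear exponent for $k$-Clique.

**Theorem** (Three outcomes; see Theorem 4.1). *With three non-null outcomes and a regular discrete prior, there is no FPTAS unless P = NP. If the null action is not monitored, three outcomes in total suffice.*

### 1.2 Related Work

Castiglioni, Marchesi and Gatti [6] study deterministic menus for finitely many multi-dimensional types. They give a polynomial-time algorithm for two outcomes. For four outcomes they rule out an additive FPTAS and every constant-factor approximation. We extend the first of these lower bounds, but not the second, to three outcomes and single-dimensional types.

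Castiglioni, Chen, Li, Xu and Zuo [5] reduce multi-dimensional types to single-dimensional ones, and deduce inapproximability for regular priors. Their reduction adds an outcome and multiplies the number of actions by the number of types. Bernasconi, Castiglioni and Celli [4] give an additive PTAS for the best single payment vector, and rule out an additive FPTAS using many outcomes. Alon, Dütting, Li and Talgam-Cohen [3] show that the virtual welfare maximizer need not be implementable, and that linear contracts lose a factor $O(n)$.

We borrow several ideas. Lemma 2.1 is a form of Myerson's revenue accounting [14]. Section 4 places payments in convex position, in the spirit of [6], and uses proportional outcome distributions, which are related to the separability condition of Gottlieb and Moreira [10]. Section 5 uses the analysis of linear contracts in [8, 3], the idea of mixing in a linear contract to repair incentives [9], and the propagation method for min-closed constraints of Jeavons and Cooper [12].

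## 2 Model

### 2.1 Single-Parameter Principal-Agent Instance

We use the model of [2]. Actions $0,\dots,n$ require efforts $0=\gamma_0<\dots<\gamma_n$. Outcomes $0,\dots,m$ have rewards $r_j\ge0$, with $r_0=0$. Action $i$ induces a distribution $F_i$ over outcomes, and the expected rewards $R_i=F_i\cdot r$ increase strictly. The null outcome $0$ occurs exactly when the null action $0$ is taken. Thus $n$ and $m$ count the non-null actions and outcomes.

An agent of type $c$ incurs cost $\gamma_ic$ for action $i$. The type has distribution function $G$ on a set $C\subseteq\mathbb R_{\ge0}$, which is finite or equal to $[0,\bar c]$. Inputs are rational. A continuous prior is given by a piecewise constant density.

Write $\Delta R_i=R_i-R_{i-1}$, and likewise for other sequences. Let $\rho_i=\Delta R_i/\Delta\gamma_i$. We refer to four standard conditions.

- *Diminishing marginal returns (DMR):* $\rho_1\ge\dots\ge\rho_n$.
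- *Monotone likelihood ratios (MLRP):* $F_{i,j}F_{i',j'}\ge F_{i,j'}F_{i',j}$ for $i<i'$ and $j<j'$.
- *Unprofitable highest type* [2, Assumption 4.2]: $\gamma_i\max C>R_i$ for all $i\ge1$.
- *Regularity:* the virtual cost is nondecreasing. For a density $g$ it is $c+G(c)/g(c)$, so a nonincreasing density is regular. For discrete types it is the slope between consecutive points $(G(c),cG(c))$, starting from the origin.

### 2.2 Contracts

A contract gives each type $c$ an action $x(c)$ and a payment vector $t^c\ge0$. It is *incentive compatible (IC)* if
$$U(c):=F_{x(c)}\cdot t^c-\gamma_{x(c)}c\ \ge\ F_k\cdot t^{c'}-\gamma_kc\qquad\text{for all }c,c',k.$$
Its revenue is $\mathbb E[R_{x(c)}-F_{x(c)}\cdot t^c]$. OPT denotes the supremum of the revenue over IC contracts.

A *price vector* $P\in\mathbb R^{n+1}$ is *attainable* if for each action $a$ there is $t\ge0$ with $F_a\cdot t=P_a$ and $F_k\cdot t\le P_k$ for all $k$. If these $n+1$ vectors are offered, type $c$ takes an action maximizing $P_a-\gamma_ac$ and is paid $P_a$. Ties are broken in favor of the principal. This defines an IC contract.

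For example, let $F_1=(0,\frac34,\frac14)$ and $F_2=(0,\frac12,\frac12)$. Then $F_2\le2F_1$, so every attainable $P$ has $P_2\le2P_1$.

We often describe a prior by a cumulative mass function $H=ZG$ of total mass $Z$. A pair $(z,q)$ is *on the graph* of $H$ if $H(z^-)\le q\le H(z)$.

**Lemma 2.1.** *Given an IC contract, let $P_k=\inf_{c\in C}(U(c)+\gamma_kc)$ and $z_i=\Delta P_i/\Delta\gamma_i$. Let $q_i$ be the mass of the types with $x(c)\ge i$. Then:*

1. *$0\le F_k\cdot t^c\le P_k$ for all $c,k$, and $F_k\cdot t^c=P_k$ when $k=x(c)$.*
2. *$z_i\in[\min C,\max C]$, and $(z_i,q_i)$ is on the graph of $H$.*
3. *The revenue satisfies*
$$Z\cdot\mathrm{Rev}=-ZP_0+\sum_{i=1}^n\Delta\gamma_i(\rho_i-z_i)q_i.\tag{1}$$

*Proof.* IC gives $F_k\cdot t^c\le U(c')+\gamma_kc'$ for every $c'$, with equality if $c'=c$ and $k=x(c)$. This proves part 1.

As a function of $\gamma_k$, the price $P_k$ is an infimum of affine functions with slopes in $C$. So $z_1\ge\dots\ge z_n$ lie in the stated interval. Since $x(c)$ maximizes $P_k-\gamma_kc$, we have $c\le z_i$ when $x(c)\ge i$, and $c\ge z_i$ otherwise. This proves part 2. Part 3 follows by telescoping $R_{x(c)}-P_{x(c)}$. ∎

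The same telescoping gives (1) for the contract defined by an attainable price vector.

**Remark 2.2** (Counting outcomes). In the models of [4, 5, 6], any action may produce any outcome. Our instances with $m=3$ have $r_1=0$, and the contracts we exhibit pay nothing on outcomes $0$ and $1$. Merging these two outcomes keeps those contracts available and creates no new ones. Hence our results for $m=3$ hold in those models with three outcomes in total.

### 2.3 Complexity Assumptions

In $k$-SUM we are given $k$ nonempty lists of integers and a target $T$. We must choose one integer from each list so that the sum is $T$. The problem is NP-hard when $k$ is part of the input. Both $k$-SUM and $k$-Clique are W[1]-hard in $k$ [7, 1].

We do not use the Exponential Time Hypothesis, whose refutation was recently reported (see [13]). Quantitative consequences are stated under the *Satisfiability Hypothesis (SH)* [15, 13]: for every $\kappa>0$, CNF-SAT on inputs of length $L$ cannot be solved in time $O(2^{L^{1-\kappa}})$. The following consequence is standard.

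**Lemma 2.3.** *Under SH, neither $k$-SUM nor $k$-Clique can be solved in time $2^{\mathrm{poly}(k)}|I|^{O(k^{1-\kappa})}$ for a constant $\kappa\in(0,1)$, even for even $k$.*

*Proof.* Convert the formula to 3-CNF with $O(L)$ clauses. For $k$-SUM, apply the textbook reduction to Subset Sum, which gives $O(L)$ items. Split them into $k$ groups and list the subset sums of each. For $k$-Clique, split the clauses into $k$ groups. Take the satisfying assignments of each group as vertices, and join consistent assignments of different groups.

Both instances have size $2^{O(L/k)}\mathrm{poly}(L)$. Take an even $k\approx L^{\alpha}$ for a sufficiently small constant $\alpha>0$. The total time is then $2^{L^{1-\Omega(1)}}$. ∎

Auxiliary notation below is local to each section.

## 3 Hardness for Nearly Uniform Costs

**Theorem 3.1.** *Fix a rational $\delta\in(0,\frac12]$. There is a polynomial-time reduction from $k$-SUM, $k\ge2$, to deciding whether some IC contract reaches a given revenue. The instances have $n=k+2$, $m=3$, MLRP, DMR and an unprofitable highest type. The prior can be chosen to be either of the following.*

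1. *A nonincreasing piecewise constant density on $[0,\bar c]$, whose minimum is at least $1-\delta$ times its maximum.*
2. *A discrete prior, not necessarily regular, on $M+4$ types, where $M$ is the total length of the lists.*

**Corollary 3.2.** *For both classes of instances the problem is NP-hard, and W[1]-hard in $n$. Under SH it cannot be solved in time $2^{\mathrm{poly}(n)}|I|^{O(n^{1-\kappa})}$ for any constant $\kappa\in(0,1)$.*

The prior will make the best positions of each threshold $z_i$ correspond to the entries of one list. The outcome distributions will tie the thresholds together through their sum.

### 3.1 Efforts and Rewards

Call the lists $S_2,\dots,S_{k+1}$, and assume each has distinct entries. By shifting the lists and the target, assume that all entries are positive and that every entry of $S_{i+1}$ is smaller than every entry of $S_i$. Let $s_1<\dots<s_M$ be the entries, and let $s_0=0$. If $T\notin[0,ks_M]$, replace $T$ by $0$; the answer remains no. Put
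$$\eta=\frac{\delta}{8k^2s_M},\qquad \Lambda=\frac{8k^3}{\delta}.$$

For $i<n$ let $\Delta\gamma_i=1$, with
$$\rho_1=\Lambda,\qquad \rho_i=\frac12-\frac{i-2}{4k}\in\left(\tfrac14,\tfrac12\right]\quad(2\le i\le n-1).$$
This determines $R_1,\dots,R_{n-1}$. For the top action set
$$p=\frac{R_{n-1}}2-1,\qquad \nu=\frac1{16p},\qquad \beta=1+16p,\qquad \Delta\gamma_n=256p^2,\qquad \rho_n=\frac18+\nu.$$
Then $p>1$ and $\rho_n<\frac14$, so DMR holds. Direct substitution gives
$$R_n=\beta R_{n-1}-16p=2\beta p+16p+2.\tag{2}$$
The highest type will be $\bar c=2\Lambda>\rho_1$, which is unprofitable.

### 3.2 The Prior

For $0\le j\le M$ let $e_j=1+\eta s_j$. Let $\sigma_0=0$, and let $\sigma_j=\rho_i$ when $s_j\in S_i$. The sequence $\sigma_j$ is nondecreasing. Define $g_0=1$ and
$$\mu_j=\frac{\sigma_{j-1}+\sigma_j}2,\qquad g_j=g_{j-1}\left(\frac{e_{j-1}-\mu_j}{e_j-\mu_j}\right)^2.$$
Since $e_j-\mu_j\ge\frac12$, we have $g_j/g_{j-1}\ge1-4\eta(s_j-s_{j-1})$. Hence $1-\delta/2\le g_j\le1$. Add one more pair, $g_*=1-\delta$ and $e_*=-(k+2)-\eta T$. On $[0,2\Lambda]$ define
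$$H(z)=\min_{j\in\{0,\dots,M,*\}}\ell_j(z),\qquad \ell_j(z)=1+g_j(z-e_j),$$
and let $Z=H(2\Lambda)$. The revenue will decompose into the functions
$$\Phi_i(z,q)=(\rho_i-z)(q-1)\quad(i<n),\qquad \Phi_n(z,q)=(\rho_n-z)q-\nu z.$$
Put $a_j=(\sigma_j+e_j)/2$ and $a_*=(\Lambda+e_*)/2$. Note that $\frac12<a_1<\dots<a_M<1$ and $\Lambda/4\le a_*<\Lambda$.

**Lemma 3.3.** *$H$ is concave with slopes in $[1-\delta,1]$, and $H(0)=0$, $Z>1$. Each function $\Phi_i(z,H(z))$ has a positive maximum $B_i$. Its maximizers are exactly:*

- *$z=a_*$, for $i=1$;*
- *the points $z=a_j$ with $s_j\in S_i$, for $2\le i<n$;*
- *$z=\frac1{16}$, for $i=n$, where $B_n=\frac1{256}$.*

*Proof.* For $\sigma\in[0,\frac12]$ and $j\ne *$, the parabola $(z-\sigma)(1-\ell_j(z))$ has its unique maximum at $z=(\sigma+e_j)/2$. The maximum is $h_j(\sigma)=g_j(e_j-\sigma)^2/4$. The ratio $h_j(\sigma)/h_{j-1}(\sigma)$ increases strictly with $\sigma$, and it equals $1$ at $\sigma=\mu_j$. Therefore $h_j(\rho_i)$ is largest exactly when $s_j\in S_i$, and $h_j(0)$ is largest when $j=0$.

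The second fact gives $\frac12(1-\ell_j(\frac12))\le h_0(0)=\frac14$, so $\ell_j(\frac12)\ge\frac12$. All slopes are at most $1$, $\ell_0(z)=z$, and $\ell_*>1$ on $z\ge0$. Hence $H(z)=z$ on $[0,\frac12]$. The claims about concavity and slopes are immediate.

*Case $2\le i<n$.* For $z\le\rho_i$ the function is nonpositive. For $z>\rho_i$ it equals $\max_j(z-\rho_i)(1-\ell_j(z))$, and the term $j=*$ is negative. The first fact above gives the claim.

*Case $i=1$.* For $j\neq *$,
$$\ell_j(a_*)-\ell_*(a_*)\ge(1-\tfrac\delta2)(a_*-2)-(1-\delta)(a_*+k+3)\ge\tfrac{\delta a_*}2-(k+5)\ge k^3-k-5>0.$$
So $H(a_*)=\ell_*(a_*)>1$, and in particular $Z>1$. For $z\le\Lambda$ the function is at most $g_*(\Lambda-z)(z-e_*)$. This bound has its unique maximum at $a_*$, where it is tight. For $z>\Lambda$ the function is negative.

*Case $i=n$.* The function equals $(\frac18-z)z$ for $z\le\rho_n$ and is negative afterwards. ∎

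**The discrete prior.** Take the types
$$\tfrac1{16},\ \tfrac14,\ a_1,\ \dots,\ a_M,\ a_*,\ 2\Lambda,$$
and give them, in this order, the cumulative masses
$$\tfrac1{16},\ H(a_1),\ \dots,\ H(a_M),\ 1,\ H(a_*),\ Z.$$

**Lemma 3.4.** *On the graph of this mass function, each $\Phi_i$ has maximum $B_i$. It is attained exactly at the pairs $(z,H(z))$ with $z$ as in Lemma 3.3.*

*Proof.* These pairs lie on the graph; for $z=a_j$, the value $H(a_j)$ is the mass strictly below $a_j$. It remains to show $\Phi_i(z,q)\le\Phi_i(z,H(z))$ whenever $(z,q)$ is on the graph and $\Phi_i(z,q)>0$.

- For $i=n$, positivity forces $z<\rho_n<\frac14$, where $q\le H(z)$.
- For $2\le i<n$, it forces $\rho_i<z\le a_M$, where $q\ge H(z)$.
- For $i=1$, it forces $a_*\le z<\Lambda$, where $q\le H(z)$.

In each case the inequality follows, with equality only if $q=H(z)$. ∎

### 3.3 The Outcome Distributions

For $1\le j<n$ put
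$$d_j=n-1-j,\qquad \bar P_j=\frac{R_j}2-1-\frac{d_j}2,\qquad Y_j=\bar P_j-\frac{d_j^2}{4k}.$$
Thus $Y_{n-1}=p$. Let $Y_n=\beta p$. Then $0<Y_j<R_j/2$ for all $j\ge1$. The rewards are $r_1=0$, $r_2=2R_n$ and $r_3=4R_n$. For $j\ge1$ set
$$F_{j,3}=\frac{Y_j}{8r_3},\qquad F_{j,2}=\frac{R_j-Y_j/8}{r_2},\qquad F_{j,1}=1-F_{j,2}-F_{j,3}.$$
Action $j$ then has expected reward $R_j$.

To check MLRP, note that for $2\le j<n$,
$$\Delta Y_j=\frac{\rho_j+1}2+\frac{2d_j+1}{4k}\in\left[\tfrac12,\tfrac54\right],$$
so $\Delta R_j\le\Delta Y_j<8\Delta R_j$. For $j=n$, equation (2) gives $Y_n/Y_{n-1}>R_n/R_{n-1}$ and $\Delta Y_n<\Delta R_n$. Hence $Y_j/R_j$ and $R_j-Y_j/8$ both increase with $j$. So $F_{j,3}/F_{j,2}$ and $F_{j,2}$ increase while $F_{j,1}$ decreases, which gives MLRP.

The largest likelihood ratio between the top two actions is on outcome $3$ and equals $\beta$. Thus
$$F_n\le\beta F_{n-1}.\tag{3}$$

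Now suppose $P_0=0$ and each $z_i$ with $i<n$ is a maximizer from Lemma 3.3. These thresholds select entries $s^{(i)}\in S_i$, and summing them gives
$$P_j=\bar P_j+\frac\eta2\Big(\sum_{i=2}^js^{(i)}-T\Big)\qquad(1\le j<n).\tag{4}$$

**Lemma 3.5.** *If the selected entries sum to $T$, then the prices (4), with $P_0=0$ and $P_n=\beta p$, are attainable by vectors that pay nothing on outcomes $0$ and $1$.*

The proof is a calculation and appears in Appendix A.

*Proof of Theorem 3.1.* Let $V=R_{n-1}+\sum_{i<n}B_i+p^2$. We show, for either prior, that revenue $V/Z$ can be reached if and only if the $k$-SUM instance has a solution. Equation (1) can be rewritten as
$$Z\cdot\mathrm{Rev}=R_{n-1}-(Z-1)P_0+\sum_{i<n}\Phi_i(z_i,q_i)+\big[\Delta\gamma_n(\rho_n-z_n)q_n-P_{n-1}\big].\tag{5}$$

Consider any IC contract. If $q_n=0$, the bracket is nonpositive. Otherwise some type takes action $n$, so (3) and Lemma 2.1 give $P_n\le\beta P_{n-1}$. Equivalently, $P_{n-1}\ge\nu\Delta\gamma_nz_n$. The bracket is then at most $\Delta\gamma_n\Phi_n(z_n,q_n)\le p^2$. Equality requires $z_n=\frac1{16}$ and $P_{n-1}=\nu\Delta\gamma_n/16=p$.

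So reaching $V/Z$ requires that $P_0=0$, that every $\Phi_i$ is maximized, and that $P_{n-1}=p=\bar P_{n-1}$. By (4), the selected entries sum to $T$.

Conversely, given a solution, offer the prices of Lemma 3.5. Their thresholds decrease strictly, and $z_n=\frac1{16}$. For the continuous prior, $q_i=H(z_i)$. The same holds for the discrete prior: the indifferent type goes to the higher action for $i\in\{1,n\}$, where $z_i<\rho_i$, and to the lower action otherwise. By (5), the revenue is $V/Z$.

All numbers are rational and computable in polynomial time. ∎

**Remark.** In a yes-instance, every optimal contract has $z_i>\rho_i$ for $2\le i<n$. Some types therefore work more than is socially efficient, which never happens under the virtual welfare maximizer. So the Myersonian approach fails on these nearly uniform regular instances, without any complexity assumption.

## 4 Hardness of Approximation

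In this section a *scheme* is an algorithm that, given a discrete instance and $\varepsilon$, returns an IC contract with revenue at least $(1-\varepsilon)\mathrm{OPT}$. An exact algorithm is a special case.

**Theorem 4.1.** *Consider instances with $m=3$, DMR and a regular discrete prior.*

1. *Unless P = NP, there is no FPTAS. This includes additive error, with rewards and costs scaled into $[0,1]$.*
2. *Unless FPT = W[1], no scheme runs in time $f(n)\,\mathrm{poly}(|I|/\varepsilon)$ for a computable $f$.*

**Theorem 4.2.** *Suppose a scheme for instances with DMR and a regular discrete prior runs in time $f(n)(|I|/\varepsilon)^{\chi(n)}$, where $f,\chi\ge1$. Then for even $k$, $k$-Clique on $N$ vertices can be solved in time $f(12k-4)\,N^{O(\chi(12k-4))}$. In particular, SH excludes $f(n)=2^{\mathrm{poly}(n)}$ together with $\chi(n)=O(n^{1-\kappa})$ for a constant $\kappa\in(0,1)$.*

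### 4.1 Encoding Constraints by Shares

We group actions into classes. Actions in one class have proportional distributions outside a common failure outcome. They must then receive nearly the same share $P_i/R_i$ of their reward, so each class behaves like a variable. The prior imposes constraints on consecutive actions.

A *system* consists of the following data.

- Classes $v$, including a class $0$. Each has a nonempty set $X_v$ of integer *codes* in $[-A,A]$, where $A\ge1$ is an integer and $X_0=\{0\}$.
- $E$ binary constraints, each a nonempty set of allowed pairs in some $X_u\times X_v$. Every nonzero class occurs in a constraint.
- Nonnegative vectors $f_v,\hat r\in\mathbb Q^J$, for a finite set $J$, with $f_v\cdot\hat r=1$ for all $v$.

Put $n=3E+2$ and $\eta=1/(16n^2A)$. A real vector $y$, indexed by classes, is *supported* if for each $v$ there is $\tau\in\mathbb R_{\ge0}^J$ with
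$$f_v\cdot\tau=\tfrac12+\eta y_v,\qquad f_u\cdot\tau\le\tfrac12+\eta y_u\quad\text{for all }u.$$

**Lemma 4.3.** *From a system one can build, in polynomial time, an instance with $n$ non-null actions, $m=|J|+1$, DMR and a regular discrete prior. One also obtains numbers $V>0$ and $\varepsilon\ge1/\mathrm{poly}(n,A)$ such that:*

1. *If some satisfying assignment of codes is supported, then revenue $V/n$ is reached without paying on outcomes $0$ and $1$.*
2. *If $\mathrm{OPT}\ge(1-\varepsilon)V/n$, then some satisfying assignment is within $\frac14$, in every coordinate, of a supported vector.*

*Proof.* **Actions.** Actions $1$ and $2$ have class $0$. For each constraint on $(u,v)$, append three actions of classes $u,v,0$. Write $v(i)$ for the class of action $i$. Set
$$\omega=\frac1{30n^2},\quad \xi=\eta\omega,\quad R_1=\xi,\quad R_i=4Ai+1\ \ (i\ge2),\quad b_i=n+1-i,\quad \rho_i=2b_i.$$
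These values determine the efforts, and DMR holds.

Let $\Gamma=2R_n\max_v\|f_v\|_1$. Outcome $j\in J$ has reward $\Gamma\hat r_j$, and action $i$ produces it with probability $R_if_{v(i),j}/\Gamma$. The remaining probability, at least $\frac12$, goes to an outcome $1\notin J$ of reward zero.

**Types.** For $i\ge3$ we call certain pairs $(y',y)\in X_{v(i-1)}\times X_{v(i)}$ *admissible at $i$*. If $i$ is the middle action of a triple, these are the pairs allowed by its constraint. Otherwise all pairs are admissible. Let $\Sigma_1=\Sigma_2=\{\frac12\}$ and
$$\Sigma_i=\Big\{\tfrac12+\eta\,\frac{R_iy-R_{i-1}y'}{4A}:\ (y',y)\text{ admissible at }i\Big\}\qquad(i\ge3).$$
Every element is within $1/(8n)$ of $\frac12$. For each $\sigma\in\Sigma_i$, *block $i$* contains the type
$$c=2b_i\sigma,\qquad\text{with cumulative mass}\qquad H(c)=\frac{b_i}{2(1-\sigma)}.$$
Here $|c-b_i|\le\frac14$ and $|H(c)-b_i|\le\frac13$. So $H$ increases strictly over the types. The highest type is $n$, and $Z=n$.

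Let $c=2b'\sigma$ be a type in block $i'$, and write $b=b_i$, $b'=b_{i'}$. Then
$$\frac b2-\Big(1-\frac c{\rho_i}\Big)H(c)=\frac{(b-b')\big(b(1-\sigma)-b'\sigma\big)}{2b(1-\sigma)}.\tag{6}$$
This is zero if $i'=i$. Otherwise the numerator is at least $\frac12(b-b')^2-\frac14|b-b'|\ge\frac14$, so (6) is at least $1/(8n)$.

In particular $cH(c)\ge\rho_iH(c)-b_i^2$, with equality on block $i$. Each point $(H(c),cH(c))$ thus lies on a line that passes weakly below all the other points and the origin. Hence the prior is regular.

Writing $\sigma_i=z_i/\rho_i=\Delta P_i/\Delta R_i$, equation (1) becomes
$$n\cdot\mathrm{Rev}=-nP_0+\sum_i\Delta R_i(1-\sigma_i)q_i.\tag{7}$$
Let $V=\sum_i\Delta R_ib_i/2$ and $\varepsilon=\xi/V$. Since $V\le nR_n$, we have $\varepsilon\ge1/\mathrm{poly}(n,A)$.

**Part 1.** Let $y$ be satisfying and supported. The prices $P_0=0$ and $P_i=R_i(\frac12+\eta y_{v(i)})$ are attained by paying $\Gamma\tau$ on $J$. Each $\sigma_i$ lies in $\Sigma_i$, so $z_i$ is a type of block $i$. Since $z_i<\rho_i$, tie-breaking gives $q_i=H(z_i)$. By (6) and (7), the revenue is $V/n$.

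**Part 2.** Take an IC contract with $n\cdot\mathrm{Rev}\ge V-\xi$, and apply Lemma 2.1. Fix $i$, and let $c$ be the largest type not exceeding $z_i$. Either $\sigma_i\ge1$, or
$$(1-\sigma_i)q_i\le(1-c/\rho_i)H(c)\le b_i/2.$$
So no term of the sum in (7) exceeds its counterpart in $V$. Consequently each falls short by at most $\xi$, and $P_0\le\xi$.

For $i\ge2$ we have $\Delta R_i\ge1$. Hence $\sigma_i<1$ and, by (6), $c=\rho_i\sigma$ for some $\sigma\in\Sigma_i$. The shortfall is at least $\Delta R_i(\sigma_i-\sigma)H(c)$, and $H(c)\ge\frac23$. Thus
$$0\le\Delta P_i-\sigma\Delta R_i\le2\xi.\tag{8}$$
Also $H(c)\ge q_i\ge(b_i/2-\xi)/(1-\sigma)\ge H(c)-3\xi$, so $|q_i-b_i|<\frac12$. Therefore $q_2>\dots>q_n>0$, and every action $i\ge2$ is taken by some type.

Next, $P_1=P_0+z_1\gamma_1\le2\xi$, because $z_1\le n$ and $\gamma_1=\xi/(2n)$. Since $F_{1,1}\ge\frac12$, no payment on outcome $1$ exceeds $4\xi$. Let $t^c_J$ be the restriction of $t^c$ to $J$, and define $\hat y$ by
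$$\tfrac12+\eta\hat y_v=\max_c\ f_v\cdot t^c_J/\Gamma.$$
This vector is supported. By Lemma 2.1,
$$0\le P_i-R_i(\tfrac12+\eta\hat y_{v(i)})\le4\xi\qquad(i\ge2).$$
Combining this with (8) at $i=2$ gives $R_2|\hat y_0|\le5\omega$. For each $i\ge3$ it gives an admissible pair $(y',y)$ with
$$\big|R_i(\hat y_{v(i)}-y)-R_{i-1}(\hat y_{v(i-1)}-y')\big|\le6\omega.\tag{9}$$

All ratios among $R_2,\dots,R_n$ are at most $n$. Every nonzero class $v$ has an action next to a class-$0$ action of index at least $2$. Applying (9) to these two actions yields a code $y_v\in X_v$ with
$$R_n|\hat y_v-y_v|\le n(6\omega+5n\omega)\le11n^2\omega.$$
The same bound holds for $y_0=0$. In particular $|\hat y_v-y_v|\le\frac14$ for all $v$.

Finally, apply (9) at the middle action of a constraint on $(u,v)$. The integer $R_i(y_v-y)-R_{i-1}(y_u-y')$ has absolute value at most $6\omega+22n^2\omega<1$, so it is zero. The numbers $R_i$ and $R_{i-1}$ are coprime and exceed $2A$. Hence $(y_u,y_v)=(y',y)$, which is an allowed pair. ∎

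### 4.2 Three Outcomes

*Proof of Theorem 4.1.* Take a binary constraint satisfaction problem with variables $x_1,\dots,x_h\in\{1,\dots,N\}$. We may assume that each constraint is nonempty and each variable occurs in one. Give variable $v$ a class, and encode its value by $y_v=Nv^2+x_v$, with $x_0=0$. Let
$$A=N(h^2+1),\qquad f_v=\Big(1-\frac vh,\ \frac v{2h}\Big),\qquad \hat r=(1,2).$$

Every assignment is supported. Indeed, the affine function $\ell(u)=y_v+2Nv(u-v)$ satisfies
$$y_u-\ell(u)=N(u-v)^2+x_u-x_v\ge0,$$
with equality at $u=v$. The vector $\tau=(\frac12+\eta\ell(0),\,1+2\eta\ell(h))$ is nonnegative, since $\ell\ge-A$ on $[0,h]$. It gives $f_u\cdot\tau=\frac12+\eta\ell(u)$, as required.

By Lemma 4.3, a $(1-\varepsilon)$-approximation decides satisfiability, for an inverse-polynomial $\varepsilon$. Starting from 3-Coloring proves part 1. The additive gap $\xi/n$ remains inverse-polynomial after scaling, because rewards and costs are polynomially bounded. Starting from $k$-Clique, written with $\binom k2$ constraints, proves part 2. ∎

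### 4.3 Cliques with Linearly Many Actions

The preceding reduction spends three actions on each pair of clique vertices. We now let one class check an entire matching.

*Proof of Theorem 4.2.* Let the graph have vertices $1,\dots,N$, with $N\ge k$. Let $u(x,x')\in\{0,1\}$ indicate adjacency, with $u(x,x)=0$. Since $k$ is even, the pairs of $\{1,\dots,k\}$ can be partitioned into perfect matchings $M_1,\dots,M_{k-1}$.

**Codes and constraints.** Below, $x$ ranges over the vertices and $s$ over $\{0,\dots,kN^2\}$. Besides class $0$, we use the following classes.

- For each $i\le k$, classes $i^+$ and $i^-$, with codes $+2kNx$ and $-2kNx$ respectively.
- For each $i\le k$, a class $i^\circ$, whose code $x+Ns$ represents the pair $(x,s)$. For $i=1$ we allow only $s=x^2$.
- For each matching $M_w$, a *verifier* class $w$, with codes $k/2-s$.

The constraints require that $i^+$ and $i^-$ carry the same $x$ as $i^\circ$, that $s_i=s_{i-1}+x_i^2$ along the classes $i^\circ$, and that each verifier carries the same $s$ as $k^\circ$. There are $4k-2$ constraints, so $n=12k-4$. Take $A=2kN^3$.

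Satisfying assignments correspond exactly to tuples $(x_1,\dots,x_k)$ of vertices. In each of them, every verifier has code $y_w=k/2-\sum_ix_i^2$.

**Outcomes.** Entries not specified below are zero.

- There is an outcome $*$ with $f_{v,*}=1$ for every class. The vector $\hat r$ is its indicator.
- Each class that is not a verifier has a private outcome, with entry $1$.
- For each pair $i<j$, lying in $M_w$, and all vertices $x,x'$, there is an outcome $(i,j,x,x')$. Its entries are
$$\tfrac12\pm2\eta kNx\ \text{ for }i^\pm,\qquad \tfrac12\pm2\eta kNx'\ \text{ for }j^\pm,\qquad \tfrac1k+\eta\big(u(x,x')-x^2-x'^2\big)\ \text{ for }w.$$

All entries are nonnegative by the choice of $\eta$.

**A clique is supported.** A class that is not a verifier is paid on its private outcome. For verifier $w$, let $\tau$ be the indicator of the $k/2$ outcomes $(i,j,x_i,x_j)$ with $\{i,j\}\in M_w$. Then $f_v\cdot\tau=\frac12+\eta y_v$ for $v=w$ and for every $v=i^\pm$. All other classes get zero.

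**The converse.** Let the assignment $y$ of a tuple $(x_1,\dots,x_k)$ be within $\frac14$ of a supported vector $\hat y$. Fix $w$. For each $i$, with partner $j$ in $M_w$, define $\lambda_i^\pm$ by
$$\lambda_i^++\lambda_i^-=\frac1k+\eta\big(u(x_i,x_j)+2x_i^2\big),\qquad \lambda_i^+-\lambda_i^-=-\frac{x_i}{kN}.$$
These weights are nonnegative, and their total lies in $[1,2]$. We claim that
$$f_w\le\sum_i\big(\lambda_i^+f_{i^+}+\lambda_i^-f_{i^-}\big).\tag{10}$$
On outcome $*$ this holds because the total weight is at least $1$. On an outcome $(i,j,x,x')$ with $\{i,j\}\in M_w$, the right side minus the left side is
$$\eta\big[u(x_i,x_j)-u(x,x')+(x-x_i)^2+(x'-x_j)^2\big]\ge0.$$
Elsewhere $f_w$ vanishes.

Multiply (10) by the vector $\tau$ that supports $\hat y$ at $w$. Then replace $\hat y$ by $y$, which costs at most $\eta/4$ on the left and $\eta/2$ on the right. After subtracting $\frac12$ and dividing by $\eta$, we get
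$$\frac k2-\sum_ix_i^2\ \le\ \sum_{\{i,j\}\in M_w}u(x_i,x_j)-\sum_ix_i^2+\frac34.$$
So all $k/2$ pairs of $M_w$ are adjacent. This holds for every $w$, so the tuple is a clique.

By Lemma 4.3, one call to the scheme decides $k$-Clique. Both $|I|$ and $1/\varepsilon$ are $N^{O(1)}$. The last statement of the theorem follows from Lemma 2.3. ∎

## 5 An Approximation Scheme for Few Actions

**Theorem 5.1.** *For discrete types and $\varepsilon\in(0,\frac12]$, an IC contract with revenue at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $(n/\varepsilon)^{O(n)}\mathrm{poly}(|I|)$.*

### 5.1 Profit Vectors

Let $\Pi=\{R-P:P\text{ attainable}\}$ and $W_a(c)=R_a-\gamma_ac$. Under $\pi\in\Pi$, type $c$ maximizes $W_a(c)-\pi_a$, and the principal earns $\pi_a$. Write $\mathrm{Rev}(\pi)$ for the revenue. Since $\pi_0\le0$, the agent's utility is nonnegative.

For any IC contract the prices $P_a=\max_cF_a\cdot t^c$ are attainable and earn at least as much. The optimum is attained, being the best of finitely many linear programs. So $\mathrm{OPT}=\max_{\pi\in\Pi}\mathrm{Rev}(\pi)$.

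The set $\Pi$ has three useful properties.

- It is the projection of a polyhedron of polynomial size.
- It is closed under coordinatewise minimum. For each action, use the payment vector that belongs to the higher price.
- It is closed under multiplication by $1-\varepsilon$. Replace each $t$ by $(1-\varepsilon)t+\varepsilon r$.

**Lemma 5.2** (after [9]). *Suppose that under $\pi$, action $a$ gives type $c$ utility within $\tau$ of his best. If he chooses $b$ under $(1-\varepsilon)\pi$, then $\pi_b\ge\pi_a-\tau/\varepsilon$.*

*Proof.* We have $W_b(c)-(1-\varepsilon)\pi_b\ge W_a(c)-(1-\varepsilon)\pi_a\ge W_b(c)-\pi_b-\tau+\varepsilon\pi_a$. ∎

Let $W(c)=\max_aW_a(c)$, and set
$$D=\max_{c\in C}G(c)W(c),\qquad B=\frac{2(n+1)D}{\varepsilon}.$$
Since $W$ is nonincreasing, $G(c)W(c)\le D$ for every real $c\ge0$.

**Lemma 5.3.** *We have $D/n\le\mathrm{OPT}\le nD$. Moreover, some $\pi^*\in\Pi$ has $\mathrm{Rev}(\pi^*)\ge(1-\varepsilon)\mathrm{OPT}$ and satisfies $G(c)|\pi^*_a|\le B$ whenever $a$ is a best action under $\pi^*$ for a real cost $c\ge0$.*

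*Proof.* The convex function $W$ has at most $n$ breakpoints $\rho$. If its slope jumps by $g_\rho$ at $\rho$, then $W(c)=\sum_{\rho>c}g_\rho(\rho-c)$. The highest action that maximizes $W_a(\rho)$ has reward at least $\rho g_\rho$. Under the linear contract $t=(c/\rho)r$, with $c<\rho$, every type up to $c$ takes that action or a higher one. The revenue is then at least $G(c)g_\rho(\rho-c)$. Summing over $\rho$ gives $D\le n\,\mathrm{OPT}$.

Let $\pi^\circ$ be optimal, with agent utility $U(c)=\max_a(W_a(c)-\pi^\circ_a)$. The profit from type $c$ is at most $W(c)-U(c)\le W(c)$. Considering the highest type that takes a given action shows that this action contributes at most $D$ to the revenue. The null action contributes at most $0$. So positive profits total at most $nD$. Since $\mathrm{OPT}\ge0$, losses also total at most $nD$.

Fix a real $c$ with $q=G(c)>0$. A type $c'$ at a quantile in $(q/2,q]$ has $W(c')\le2D/q$ and $U(c')\ge U(c)$. These quantiles contribute at most $\frac q2(2D/q-U(c))$, and at least $-nD$. Hence $qU(c)\le2(n+1)D$.

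Take $\pi^*=(1-\varepsilon)\pi^\circ$. Lemma 5.2 with $\tau=0$ gives the revenue bound. If $a$ is best for $c$ under $\pi^*$, then
$$0\le W_a(c)-\pi^*_a\le U(c)+\varepsilon\pi^\circ_a.$$
Therefore $-U(c)/\varepsilon\le\pi_a^*\le W(c)$, which gives the last claim. ∎

### 5.2 What the Algorithm Guesses

If $D=0$, paying nothing is optimal. Otherwise put $\delta=\varepsilon^2D/(5n^3)$. Let the types be $c_1<\dots<c_K$, with $c_{K+1}=\infty$, and let $Q(j)=G(c_j)$.

Let $0=a_0<\dots<a_s=n$ be the actions whose points $(\gamma_a,R_a-\pi_a^*)$ lie on the upper concave envelope of all these points. For any $\pi$ write
$$p_i=\pi_{a_i},\qquad w_i=p_i-p_{i-1},\qquad L_i(c)=W_{a_i}(c)-W_{a_{i-1}}(c).$$
Each $L_i$ is decreasing, with $L_i(\infty)=-\infty$. Moving from $a_{i-1}$ to $a_i$ changes the utility of type $c$ by $L_i(c)-w_i$.

Stars refer to $\pi^*$. The types that choose $a_i$ or a higher action form a prefix $c_1,\dots,c_{j_i^*}$. Let $s'$ be the number of indices $i\ge1$ with $j_i^*\ge1$, and put $Q_i^*=Q(j_i^*)$ for these indices. Then
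$$\mathrm{Rev}(\pi^*)=p_0^*+\sum_{i\le s'}Q_i^*w_i^*,\qquad w_i^*\ge L_i(c_{j_i^*+1})\ \ (i\le s),\qquad w_i^*\le L_i(c_{j_i^*})\ \ (i\le s').$$
For $i\le s'$, both $a_{i-1}$ and $a_i$ are best at the cost equal to the slope between them. That cost is at least $c_{j_i^*}$. So Lemma 5.3 gives
$$|p_{i-1}^*|,\ |p_i^*|\le B/Q_i^*.\tag{11}$$

Profits may be negative, which would break the monotonicity we need. We therefore shift them by computable constants:
$$d_i=\max\Big\{0,\ \max_{1\le j\le K}\min\big\{2B/Q(j),\,-L_i(c_{j+1})\big\}\Big\},\qquad E_i=B+d_1+\dots+d_i.$$

**Lemma 5.4.** *For $i\le s'$, both $Q_i^*(p_i^*+E_i)$ and $Q_i^*(p_{i-1}^*+E_i)$ lie in $[0,(2n+2)B]$.*

*Proof.* We first show $-w_i^*\le d_i\le2B/Q_i^*$. The term $j=j_i^*$ and (11) give the lower bound. A term with $j\ge j_i^*$ is at most $2B/Q(j)\le2B/Q_i^*$. A term with $j<j_i^*$ is at most $-L_i(c_{j_i^*})\le-w_i^*\le2B/Q_i^*$.

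The null action is best at very large costs, so $|p_0^*|\le B$. Summing the lower bounds gives $p_i^*,p_{i-1}^*\ge-E_i$. Since $Q_l^*\ge Q_i^*$ for $l\le i$, the upper bounds give $Q_i^*E_i\le(2n+1)B$. Now apply (11). ∎

The algorithm guesses the actions $a_i$ and the number $s'$. It also guesses the values
$$p_0^*,\qquad Q_i^*(p_i^*+E_i),\qquad Q_i^*(p_{i-1}^*+E_i)\qquad(i\le s'),$$
rounded down to multiples of $\delta$. Call the rounded values $u_0$, $u_i$ and $v_i$. Each has $O(n^5/\varepsilon^3)$ possibilities, so there are $(n/\varepsilon)^{O(n)}$ guesses. The indices $j_i^*$ are not guessed.

### 5.3 Recovering the Thresholds

For each guess, start with $j_i=K$ for $0\le i\le s'$ and $j_i=0$ for $i>s'$. Repeat the following two steps.

**Step 1.** Minimize $\sum_a\pi_a$ over $\pi\in\Pi$, subject to:

- (a) $p_0\ge u_0$.
- (b) For $a_{i-1}<a<a_i$, the point $(\gamma_a,R_a-\pi_a)$ lies weakly below the segment joining the points of $a_{i-1}$ and $a_i$.
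- (c) $w_i\ge L_i(c_{j_i+1})$ for $1\le i\le s$.
- (d) $Q(j_i)(p_i+E_i)\ge u_i$ and $Q(j_i)(p_{i-1}+E_i)\ge v_i$ for $1\le i\le s'$.

**Step 2.** For each $1\le i\le s'$, test the following:

- (T1) $j_i\le j_{i-1}$.
- (T2) $Q(j_i)(p_i+E_i)\le u_i+\delta$ and $Q(j_i)(p_{i-1}+E_i)\le v_i+\delta$.
- (T3) $Q(j_i)L_i(c_{j_i})\ge u_i-v_i-\delta$.

If all tests pass, record $(1-\varepsilon)\pi$ and go to the next guess. Otherwise decrease $j_i$ by one for some failing $i$. Abandon the guess if this index reaches $0$, or if Step 1 is infeasible. At the end, output the recorded vector of largest revenue, with its payment vectors.

*Proof of Theorem 5.1.* Each guess needs at most $nK+1$ linear programs of polynomial size. This gives the running time.

Constraints (a)–(d) together bound every coordinate from below. Each of them says that one coordinate is at least a nondecreasing function of the others. So the feasible set in Step 1 is closed under coordinatewise minimum, and the minimizer is its least element.

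**The correct guess is not abandoned.** We show that $j_i\ge j_i^*$ holds for all $i$ throughout. This is true initially. While it holds, $\pi^*$ is feasible in Step 1: constraint (c) holds because $L_i$ decreases, and (d) holds because the shifted profits are nonnegative by Lemma 5.4. Hence $\pi\le\pi^*$.

Suppose $j_i=j_i^*$. Then (T1) holds because $j_i^*\le j_{i-1}^*\le j_{i-1}$. Test (T2) holds because $\pi\le\pi^*$. Test (T3) holds because $Q_i^*L_i(c_{j_i^*})\ge Q_i^*w_i^*\ge u_i-v_i-\delta$. So this index is not decreased, and the invariant is preserved. The iteration therefore ends with all tests passed.

**Revenue.** By (T1) the final indices are nonincreasing. Assign action $a_i$ to the types $c_j$ with $j_{i+1}<j\le j_i$. By (d) and (T2), $Q(j_i)w_i$ is within $\delta$ of $u_i-v_i$. So is $Q_i^*w_i^*$. The expected profit of the assigned actions is thus
$$p_0+\sum_{i\le s'}Q(j_i)w_i\ \ge\ \mathrm{Rev}(\pi^*)-(2n+1)\delta.$$

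Consider a type $c$ assigned to $a_i$. For $l>i$, constraint (c) gives $L_l(c)\le w_l$, so he gains nothing by moving up. For $1\le l\le i$, test (T3) gives
$$w_l\le L_l(c_{j_l})+\frac{2\delta}{Q(j_l)}\le L_l(c)+\frac{2\delta}{Q(j_i)}.$$
So he gains at most $2n\delta/Q(j_i)$ by moving down. By (b), any other action is no better than one of its two neighbors among $a_0,\dots,a_s$.

The types assigned to $a_i$ have mass at most $Q(j_i)$, and those assigned to $a_0$ gain nothing. The expected gain from deviating is therefore at most $2n^2\delta$. By Lemma 5.2,
$$\mathrm{Rev}((1-\varepsilon)\pi)\ge(1-\varepsilon)\Big(\mathrm{Rev}(\pi^*)-(2n+1)\delta-\frac{2n^2\delta}\varepsilon\Big).$$
The two error terms total at most $5n^2\delta/\varepsilon=\varepsilon D/n\le\varepsilon\,\mathrm{OPT}$. The revenue is thus at least $(1-3\varepsilon)\mathrm{OPT}$. Running the algorithm with $\varepsilon/3$ completes the proof. ∎

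## 6 Conclusion

With few actions and discrete types, a single private parameter makes near-optimal contracts fixed-parameter tractable. Exact optimization remains W[1]-hard. In both regimes, a sublinear exponent would carry over to $k$-Clique. Exact optimization also becomes hard under arbitrarily small regular perturbations of the uniform prior.

Two questions remain. Theorem 4.2 uses many outcomes, and we do not know whether three outcomes can encode $k$-Clique with $O(k)$ actions. We also do not know whether three outcomes allow a constant-factor approximation in polynomial time.

## A Proof of Lemma 3.5

We use the notation of Section 3. For $\lambda,\lambda'\ge0$, consider paying $\lambda r$ plus a bonus $8r_3\lambda'$ on outcome $3$. This gives action $j\ge1$ the expected payment $\lambda R_j+\lambda'Y_j$, and it pays nothing on outcomes $0$ and $1$. It suffices to find such a combination for each action.

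The selected entries sum to $T$. So (4) gives $P_{n-1}=p$ and
$$\bar P_j-\frac1{32k}\le P_j\le\bar P_j\qquad(1\le j<n).$$

For action $0$, pay nothing. For actions $n-1$ and $n$, use $Y$. It equals $P$ on these two actions, and $Y_j\le\bar P_j-\frac1{4k}\le P_j$ for $j\le n-2$.

Now fix $1\le i\le n-2$. Let
$$\theta=\frac{d_i}{k+d_i}\in\Big[\frac1{2k},\frac12\Big],\qquad X=\frac\theta2R+(1-\theta)Y.$$
Completing the square gives
$$X_j-\bar P_j=\theta\Big(1+\frac{d_i}4\Big)-\frac{(1-\theta)(d_j-d_i)^2}{4k}\qquad(1\le j<n).\tag{12}$$
Put $h=X_i-P_i$. It exceeds $\theta(1+d_i/4)$ by an amount in $[0,\frac1{32k}]$. Since $k\ge2$, this gives $\theta\le h\le\theta k$.

Use the payments $X-(h/R_i)R$. The coefficient of $R$ is $\theta/2-h/R_i$, which is nonnegative because $R_i\ge\Lambda\ge16k^3$. Action $i$ receives exactly $P_i$. It remains to check that $X_j-P_j\le hR_j/R_i$ for every $j\ge1$ other than $i$.

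For $j<n$, equation (12) gives
$$X_j-P_j\le h-\frac1{8k}+\frac1{32k}.$$
On the other hand, $|R_j-R_i|\le k/2$ and $h\le k/2$, so
$$\frac{hR_j}{R_i}\ge h-\frac{k^2}{4\Lambda}\ge h-\frac1{64k}.$$
The required inequality follows.

For $j=n$, equation (2) gives
$$X_n-P_n=\theta\Big(\frac{R_n}2-\beta p\Big)=\theta(8p+1),\qquad \frac{hR_n}{R_i}\ge\frac{\theta R_n}{R_{n-1}}\ge\theta(16p-7).$$
Since $p\ge1$, the inequality holds here as well. ∎
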